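# The Approximability of Submodular Function Maximization over Distributive Lattices

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonnegative submodular function can be maximized up to a constant factor on the Boolean lattice and on the bounded integer lattice. Gottschalk and Peis proved the same for distributive lattices under a diminishing returns assumption, and left open what happens without it. We answer this question for lattices given by a poset on $n$ elements.

For arbitrary posets, the problem is as hard to approximate as maximum independent set. If the cover graph of the poset excludes a fixed minor, we obtain an $\Omega(\log\log n/\log n)$-approximation in quasi-polynomial time. This ratio is optimal. Already for cover graphs of treewidth three, quasi-polynomially many value queries cannot give more than $O(\log\log n/\log n)$. Both results are part of a tight trade-off: on minor-free posets, a $1/\alpha$-approximation takes time $\exp(n^{\Theta(1/\alpha)})$. For bounded treewidth, we also give a deterministic polynomial-time $\Omega(1/\log n)$-approximation.

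## 1 Introduction

A function $f$ on a lattice is *submodular* if $f(X)+f(Y)\ge f(X\wedge Y)+f(X\vee Y)$ for all $X,Y$. By Birkhoff's theorem [2], a finite distributive lattice is the family $\mathcal D(P)$ of ideals of a poset $P=(\mathcal N,\preceq)$, with intersection and union as operations. Optimizing over such a lattice therefore means choosing a set subject to precedence constraints.

For minimization these constraints are harmless, and the problem remains solvable in polynomial time [19]. We study the maximization problem

$$\max\{f(S): S\in\mathcal D(P)\},$$

where $f:\mathcal D(P)\to\mathbb R_+$ is submodular and given by a value oracle. Following Gottschalk and Peis [10], we call it SMDL, and we write $n=|\mathcal N|$.

Gottschalk and Peis gave constant-factor approximations in two cases. In the first, $P$ consists of disjoint chains, so that $\mathcal D(P)$ is a bounded integer lattice. In the second, $f$ has diminishing returns (DR) along the order. This assumption is restrictive: a linear function satisfies it only if no element is worth more than any of its predecessors. They asked whether their approach extends to distributive lattices without DR, and observed that the natural greedy extension can get stuck.

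We show that no algorithm achieves a constant ratio, even on very sparse posets. We then determine the ratio that can be achieved when the cover graph excludes a minor. No assumption links $f$ to the cover graph, so any elements may interact in the objective.

Two examples illustrate this setting. The vectors $x_1\le\dots\le x_k$ in $\{0,\dots,C\}^k$ are the ideals of a planar $k\times C$ grid. The minimum $s$-$t$ cuts of a network are the ideals of a poset whose cover graph is a minor of the network [16].

### 1.1 Our results

*SMDL on minor-free posets.* Suppose the cover graph has no $K_t$ minor. For every integer $1\le d\le\log n$, we obtain a randomized $\frac1{18d}$-approximation in time $\exp(O(t^2n^{2/d}\log^4 n))$ (Theorem 7). For fixed $t$, this gives the ratio $\Omega(\log\log n/\log n)$ in quasi-polynomial time. The algorithm restricts the lattice to finer and finer direct products. The main point is that the losses of successive restrictions add up rather than multiply.

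*A matching lower bound.* There are posets with cover graphs of treewidth three on which any ratio above $9/d$ requires $\exp(n^{1/d}/(64d^2))/(2nd)$ queries (Theorem 11). This holds for randomized algorithms and needs no complexity assumption. Hence, for every fixed $t\ge5$, the best ratio in quasi-polynomial time is $\Theta(\log\log n/\log n)$ (Corollary 15).

*Polynomial time for bounded treewidth.* For cover graphs of treewidth $k$, we give a deterministic $\Omega(1/\log n)$-approximation in time $n^{O(k)}$ (Theorem 10).

*Arbitrary posets.* A short reduction shows that the trivial ratio $1/n$ is essentially optimal in general. Bounding the degree of the cover graph still leaves a polynomial gap (Proposition 16).

Two questions remain open. We do not know whether the optimal ratio can be reached in polynomial time. Also, our hard posets are not planar, so a constant ratio for planar cover graphs is not ruled out.

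### 1.2 Related Work

For set functions, the optimal ratio is $1/2$. The hardness is due to Feige, Mirrokni and Vondrák [9], and the algorithm to Buchbinder, Feldman, Naor and Schwartz [3]. For products of chains, Gottschalk and Peis [10] obtained $1/3$. Niazadeh, Roughgarden and Wang [15] reached $1/2$, up to an additive error, in the continuous version of that setting.

Most later work on lattices assumes DR. Ene and Nguyen [7] reduce the integer lattice to set functions. Maehara, Nakashima and Yamaguchi [13] extend continuous greedy to distributive lattices, and Nakashima and Maehara [14] treat more general lattices. Streit and Garg [20] allow prerequisites without DR along the order, but their objectives are monotone, in which case SMDL is trivial. We know of no earlier nontrivial guarantee or superconstant lower bound for SMDL on minor-free or bounded-treewidth posets.

Our proofs use several earlier ideas.

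- The use of random corners in Section 3 goes back to the analysis of random sets in [9].
- Thorup [21] introduced separators made of directed paths for planar digraphs. They were recently extended to minor-free digraphs [25].
- Our Lemma 8 adapts the arguments of Alon, Seymour and Thomas [1] and of Plotkin, Rao and Smith [17]. Le [12] combines such arguments with low-diameter partitions. The partition we use is from [5, 8].
- Algorithm 2 is a recursive greedy algorithm in the spirit of Chekuri and Pál [6].
- The lower bound uses the hiding function of [9] (see also [23]) at every node of a tree. The slow decay of coverage along that tree is inspired by the group Steiner instances of Halperin and Krauthgamer [11].

| Poset and function | Algorithm | Limit |
|---|---|---|
| antichain | $1/2$ [3] | $1/2$ [9] |
| arbitrary, DR | $1/2$ [10] | $1/2$ [9] |
| fixed treewidth $k\ge3$ | $\Omega(1/\log n)$, polynomial | $O(\log\log n/\log n)$ |
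| no $K_t$ minor, fixed $t\ge5$ | $\Omega(\log\log n/\log n)$, quasi-polynomial | $O(\log\log n/\log n)$ |
| arbitrary | $1/n$ | $1/n^{1-\varepsilon}$ unless P = NP |

*Table 1: Overview. The last three rows are proved here.*

Section 2 fixes notation and defines decompositions. Section 3 shows how to maximize over a given decomposition, and Section 4 constructs decompositions. Section 5 contains the hardness results.

## 2 Preliminaries

We assume $n\ge2$ and write $\mathrm{OPT}$ for the optimal value. Ratios of randomized algorithms refer to expected values. Oracle calls and arithmetic operations take unit time, and $\log$ has base 2.

### 2.1 Posets and submodular functions

An *ideal* is a down-closed set. For $B\subseteq\mathcal N$, we write $\mathcal D(B)$ for the ideals of the subposet induced by $B$. The down-closure and up-closure of $T$ are ${\downarrow}T$ and ${\uparrow}T$. The *cover graph* has an arc from $x$ to $y$ if $x\prec y$ and no element lies strictly between them. Minors and treewidth refer to its underlying undirected graph.

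Let $Y$ be an ideal, and let $Z_1,\dots,Z_m$ be disjoint sets such that each symmetric difference $Y\triangle Z_i$ is an ideal. Suppose the $Z_i$ all lie inside $Y$ or all lie outside $Y$. Submodularity and induction give

$$f\Big(Y\triangle\bigcup_i Z_i\Big)-f(Y)\le\sum_i\big(f(Y\triangle Z_i)-f(Y)\big).\tag{1}$$

Since $f\ge0$, it follows that

$$\sum_i\big(f(Y)-f(Y\triangle Z_i)\big)\le f(Y).\tag{2}$$

Let $\mu$ be the largest of the values $f(\emptyset)$ and $f({\downarrow}x)$ for $x\in\mathcal N$. Every nonempty ideal is a union of at most $n$ sets ${\downarrow}x$, and $f$ is subadditive. Hence

$$\mu\le\mathrm{OPT}\le n\mu.\tag{3}$$

We may therefore assume $\mu>0$. We also need a lattice version of a sampling lemma from [4].

**Lemma 1.** *Let $O$ be an ideal. Let $O^*\supseteq O$ be a random ideal that contains each element outside $O$ with probability at most $1/2$. Then $\mathbb E f(O^*)\ge f(O)/2$.*

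*Proof.* Consider all distributions on ideals that have the same marginals as $O^*$ and no larger expected value of $f$. By compactness, one of them maximizes the expected squared size.

Moving equal probability from two incomparable ideals to their union and intersection preserves the marginals. It does not increase the expectation of $f$, and it increases the expected squared size. So the support of the chosen distribution is a chain.

All members of this chain other than $O$ share an element outside $O$. Thus $O$ has probability at least $1/2$. ∎

### 2.2 Boxes and decompositions

**Definition 2.** A *box* in a poset is a tuple $\mathcal B=(A;B_1,\dots,B_m)$ of disjoint sets, with $m\ge0$, such that $A$ and all sets $A\cup B_i$ are ideals. The $B_i$ are nonempty and are called *blocks*. A *random corner* of $\mathcal B$ is obtained by adding each block to $A$ independently with probability $1/2$.

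Elements of different blocks are incomparable. The ideals between $A$ and $A\cup\bigcup_iB_i$ are exactly the sets $A\cup X_1\cup\dots\cup X_m$ with $X_i\in\mathcal D(B_i)$. For such an ideal $Y$ and $X\in\mathcal D(B_i)$, we write

$$Y[i,X]=(Y\setminus B_i)\cup X.$$

If $Y\subseteq Y'$ and $X\subseteq X'$, submodularity gives

$$f(Y[i,X'])-f(Y[i,X])\ \ge\ f(Y'[i,X'])-f(Y'[i,X]).\tag{4}$$

**Definition 3.** A *decomposition* of a poset $B$ is a nonempty list of boxes in $B$, called *options*, together with a decomposition of every block of every option.

- Its *depth* is one plus the largest depth of these blocks, or one if there are no blocks.
- Its *branching* is the largest number of options in any of its lists.
- The *solutions* of an option $(L;B_1,\dots,B_m)$ are the ideals $L\cup X_1\cup\dots\cup X_m$ with $X_i\in\mathrm{Sol}(B_i)$. The set $\mathrm{Sol}(B)$ consists of the solutions of all options.

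Depths are always finite, so every option has a solution.

Suppose we choose an option $(L_i;B_{i1},B_{i2},\dots)$ for each block $B_i$ of a box $\mathcal B$. Then $A\cup\bigcup_iL_i$, together with all blocks $B_{ik}$, is again a box. We call it a *refinement* of $\mathcal B$.

## 3 Approximating SMDL over a Decomposition

The value of a choice in one block depends on the choices in all other blocks. We handle this by evaluating each block against a random corner. For a box $\mathcal B$ with random corner $R$, define the *gain* of $X\in\mathcal D(B_i)$ as

$$\gamma_i(X)=\mathbb E\big[f(R[i,X])-f(R)\big].$$

Our algorithm computes an upper bound on the gains of each block. It selects the options that currently look best, calls itself on the resulting refinement, and uses the answer to lower their bounds. In the end it outputs the best ideal that it has queried. The upper bounds certify the quality of this ideal.

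**Theorem 4.** *Given a decomposition of $P$ with depth at most $d\le n$ and branching $q$, one can find in time $(qn)^{O(d)}$ an ideal whose value is, with probability at least $9/10$, at least*

$$\frac1{8d}\max\{f(X):X\in\mathrm{Sol}(\mathcal N)\}.$$

### 3.1 Proof of Theorem 4

We need two lemmas. The first compares the gains in a box $\mathcal B$ with the gains $\gamma'_{ik}$ in a refinement $\mathcal B'$.

Let $H_i=L_i\cup\bigcup_kB_{ik}$ be the top of the option chosen for $B_i$. Let $R$ and $R'$ be independent random corners of $\mathcal B$ and $\mathcal B'$, and put $R^-=R\cap R'$ and $R^+=R\cup R'$. Define

$$\begin{aligned}e_i=\mathbb E\Big[\,&2f(R')-f(R'[i,L_i])-f(R'[i,H_i])\\&+\tfrac12\big(f(R^-[i,H_i])-f(R^-[i,\emptyset])\big)\\&+\tfrac12\big(f(R^+[i,L_i])-f(R^+[i,B_i])\big)\Big].\end{aligned}\tag{5}$$

**Lemma 5.**

*(a) If $X=L_i\cup\bigcup_kX_k$ with $X_k\in\mathcal D(B_{ik})$, then $\gamma_i(X)\le e_i+\sum_k\gamma'_{ik}(X_k)$.*

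*(b) $\sum_ie_i\le2\,\mathbb E\big[f(R')+f(R^-)+f(R^+)\big]$.*

So the error $e_i$ does not depend on the unknown solution $X$. Moreover, the total error is bounded by values that we can attain, however many blocks there are. We prove the lemma in Section 3.2.

> **Algorithm 1: Bound**
>
> **Input:** A box $\mathcal B=(A;B_1,\dots,B_m)$ with a decomposition of each block.
>
> **Output:** Numbers $u_1,\dots,u_m$.
>
> If $m=0$, return the empty list. Otherwise set $u(i,j)=\infty$ for every $i$ and every option $j$ of $B_i$, and repeat the following *round*.
>
> 1. For each $i$, choose an option $j_i$ maximizing $u(i,j)$. Let $\mathcal B'$ be the resulting refinement.
> 2. Compute $(u'_{ik})=\mathrm{Bound}(\mathcal B')$.
> 3. Compute estimates $\tilde e_i$ of $e_i$, and put $v_i=\tilde e_i+\sum_ku'_{ik}$.
> 4. If $\sum_iu(i,j_i)\le\sum_iv_i+\mu/3$, return the numbers $u_i=u(i,j_i)$.
> 5. For each $i$, replace $u(i,j_i)$ by $\min\{u(i,j_i),v_i\}$.

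Before the first call, we query $f(\mathcal N)$ and the values that define $\mu$. Let $\tau$ denote the largest value queried so far. Then $\mu\le\tau\le\mathrm{OPT}$ at all times.

In step 3, we draw independent copies of $(R,R')$. For each copy we query $R^-$, $R^+$ and all sets in (5). We let $\tilde e_i$ be the empirical mean for (5) plus $\mu/(6n)$.

Call the step *accurate* if each of these empirical means is within $\mu/(6n)$ of $e_i$, and the empirical mean of $2(f(R')+f(R^-)+f(R^+))$ is within $\mu/3$ of its expectation. The latter mean is at most $6\tau$. By Lemma 5(b), an accurate step therefore satisfies

$$\tilde e_i\ge e_i\quad\text{for all }i,\qquad\sum_i\tilde e_i\le6\tau+\tfrac23\mu.\tag{6}$$

**Lemma 6.** *Suppose all estimation steps are accurate. A call on a box whose blocks have depth at most $\ell\le n$ performs $O(qn^3)$ rounds. When it returns, $\sum_iu_i\le7\ell\tau$, and $\gamma_i(X)\le u_i$ for all $i$ and all $X\in\mathrm{Sol}(B_i)$.*

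*Proof.* We use induction on $\ell$. For $\ell=0$ there are no blocks and nothing to prove.

Let $\ell\ge1$. By Lemma 5(a), (6) and induction, $v_i$ bounds the gain of every solution of option $j_i$. Hence $u(i,j)$ always bounds the gains of all solutions of option $j$. Since $u_i=\max_ju(i,j)$, the last claim follows.

Also by (6) and induction, every round satisfies

$$\sum_iv_i+\tfrac13\mu\le7(\ell-1)\tau+6\tau+\mu\le7\ell\tau.$$

The test in step 4 then gives $\sum_i u_i\le 7\ell\tau$.

It remains to count rounds. Each $v_i$ bounds some gain, so $v_i\ge-\mathrm{OPT}$. With the last display and (3), this yields $-n\mu\le v_i\le8n^2\mu$. There are at most $nq$ entries $u(i,j)$. A round that does not return either makes an entry finite or lowers the finite entries by more than $\mu/3$ in total. So there are $O(qn^3)$ rounds. ∎

Now run Algorithm 1 on the box $(\emptyset;\mathcal N)$. Its gain is $\gamma_1(X)=f(X)-\frac12(f(\emptyset)+f(\mathcal N))$. If all steps are accurate, Lemma 6 gives

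$$f(X)\le(7d+1)\tau\le8d\tau\qquad\text{for all }X\in\mathrm{Sol}(\mathcal N).$$

As long as all steps are accurate, all calls together start at most $M=(qn)^{O(d)}$ rounds. We stop if this number is exceeded. The sampled quantities have absolute value $O(n\mu)$. By Hoeffding's inequality, $O(n^4\log(nM))$ samples make a step accurate with probability at least $1-1/(10M)$, conditioned on the past. A union bound proves Theorem 4, once Lemma 5 is established. ∎

### 3.2 Proof of Lemma 5

Fix $i$, and write $L=L_i$, $H=H_i$ and $B=B_i$. For $X\in\mathcal D(B)$, let $g(X)$, $g'(X)$, $g^-(X)$ and $g^+(X)$ be the expectations of $f(Y[i,X])$ for $Y=R$, $R'$, $R^-$ and $R^+$, respectively. These four functions are submodular. By (4), an increment of $g$ or $g'$ along $X\subseteq X'$ is at most the corresponding increment of $g^-$, and at least that of $g^+$.

Let $S=R'\cap B$. This is a random corner of the chosen option, and it is independent of $R$ and $R'\setminus B$. The opposite corner $\bar S=L\cup(H\setminus S)$ has the same distribution. We have $S\cap\bar S=L$ and $S\cup\bar S=H$.

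**(a)** Since $L\subseteq X\subseteq H$, comparing increments gives

$$g(X)-g(\emptyset)\le g^-(X)-g^-(\emptyset)\le g^-(H)-g^-(\emptyset)+g'(X)-g'(H),$$

$$g(X)-g(B)\le g^+(X)-g^+(B)\le g^+(L)-g^+(B)+g'(X)-g'(L).$$

The average of the two left-hand sides is $\gamma_i(X)$. Therefore

$$\gamma_i(X)\le g'(X)-\frac{g'(L)+g'(H)}2+\frac{g^-(H)-g^-(\emptyset)}2+\frac{g^+(L)-g^+(B)}2.\tag{7}$$

Next, submodularity gives

$$g'(X\cup S)+g'(X\cup\bar S)\ge g'(X)+g'(H),$$

$$g'(X\cap S)+g'(X\cap\bar S)\ge g'(X)+g'(L).$$

Adding these and taking expectations, we obtain

$$g'(X)+\frac{g'(L)+g'(H)}2\le\mathbb E\big[f(R'[i,X\cup S])+f(R'[i,X\cap S])\big].\tag{8}$$

The set $R'[i,X\cup S]$ arises from $R'$ by adding $X_k$ for every block $B_{ik}$ outside $R'$. The set $R'[i,X\cap S]$ arises by removing $B_{ik}\setminus X_k$ for every block $B_{ik}$ inside $R'$. Apply (1) to both sets. Each $k$ contributes exactly once, so the right-hand side of (8) is at most

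$$2\,\mathbb Ef(R')+\sum_k\gamma'_{ik}(X_k).$$

Substituting the resulting bound on $g'(X)$ into (7) proves (a).

**(b)** We sum each of the three lines of (5) over $i$. For the first line, apply (2) with $Y=R'$, once for the removals and once for the additions. The sum is at most $2\,\mathbb Ef(R')$.

For the second line, submodularity gives $g^-(H)\le2\,\mathbb Eg^-(S)-g^-(L)$. The event $B\subseteq R$ has probability $1/2$ and is independent of $R'$ and $R\setminus B$. On this event, $R^-\cap B=S$. Hence

$$\begin{aligned}\tfrac12\big(g^-(H)-g^-(\emptyset)\big)&\le\tfrac12\,\mathbb E\big[2g^-(S)-g^-(L)-g^-(\emptyset)\big]\\&=\mathbb E\Big[\mathbf 1_{B_i\subseteq R}\big(2f(R^-)-f(R^-[i,L_i])-f(R^-[i,\emptyset])\big)\Big].\end{aligned}$$

If $B_i\subseteq R$, both $R^-[i,L_i]$ and $R^-[i,\emptyset]$ are subsets of $R^-$. Two applications of (2), over the indices with $B_i\subseteq R$, bound the sum by $2\,\mathbb Ef(R^-)$.

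For the third line, $g^+(L)\le2\,\mathbb Eg^+(S)-g^+(H)$ gives in the same way

$$\tfrac12\big(g^+(L)-g^+(B)\big)\le\mathbb E\Big[\mathbf 1_{B_i\cap R=\emptyset}\big(2f(R^+)-f(R^+[i,H_i])-f(R^+[i,B_i])\big)\Big].$$

Here both modified sets contain $R^+$, and (2) bounds the sum by $2\,\mathbb Ef(R^+)$. ∎

## 4 SMDL on Minor-Free Posets: Algorithms

An ideal meets a chain in one of at most $n+1$ ways. We can therefore enumerate its intersections with a few chains, even if they are long. This is how we generate options.

### 4.1 Excluding a minor

**Theorem 7.** *Suppose the cover graph of $P$ has no $K_t$ minor. For every integer $1\le d\le\log n$, there is a randomized $\frac1{18d}$-approximation for SMDL with running time $\exp(O(t^2n^{2/d}\log^4n))$.*

We use a distance in which chains are short. In a digraph, an *$\ell$-zigzag* is a walk made of at most $\ell$ directed paths, each traversed forwards or backwards. The *distance* between two distinct vertices is the least $\ell$ for which an $\ell$-zigzag joins them. This is a metric, possibly with infinite values, and it can be computed in polynomial time.

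Balls below refer to this distance. Distances in $G-X$ use only zigzags that avoid $X$. A single vertex counts as a directed path.

**Lemma 8.** *Let $G$ be a digraph with no $K_t$ minor, let $W$ be a nonempty vertex set, and let $\rho\ge1$ be an integer. In polynomial time, one can find a union $X$ of at most $3\rho t^2$ directed paths such that every ball of radius $\rho$ in $G-X$ contains at most $|W|/2$ vertices of $W$.*

*Proof.* We maintain a family of disjoint, connected, pairwise adjacent sets $X_i$, each a union of at most $3\rho t$ directed paths. Such a family has fewer than $t$ members. It starts empty, and $X$ denotes its union.

Call $v\notin X$ *heavy* if its ball of radius $\rho$ in $G-X$ contains more than half of $W$. While there is a heavy vertex $v$, let $K$ be its ball of radius $3\rho$ in $G-X$, and distinguish two cases.

*Every $X_i$ has a neighbor in $K$.* For each $i$, take a $3\rho$-zigzag in $G-X$ from $v$ to such a neighbor. Add the union of $\{v\}$ and these zigzags to the family as a new member. Now $v$ is no longer heavy, and no vertex has become heavy.

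*Some $X_i$ has no neighbor in $K$.* Remove $X_i$ from the family, and put $X'=X\setminus X_i$. We claim that no vertex becomes heavy.

First, every $3\rho$-zigzag from $v$ in $G-X'$ avoids $X_i$. Otherwise the vertex before its first visit to $X_i$ would lie in $K$. Now let $w$ be heavy for $X'$. The balls of $v$ and $w$ both contain more than half of $W$, so they meet. Thus $w$ is within distance $2\rho$ of $v$ in $G-X'$. Every $\rho$-zigzag from $w$ in $G-X'$ is then the end of a $3\rho$-zigzag from $v$, and so avoids $X$. Hence $w$ was already heavy for $X$.

Each addition reduces the number of heavy vertices, and each removal deletes a set added earlier. So the process ends after at most $2|V(G)|$ steps. ∎

**Lemma 9.** *Let $G$ be a digraph with no $K_t$ minor on a set $B$ of at most $n$ vertices, and let $r,s\ge1$ be integers. In polynomial time, one can find a union $X$ of at most $12rs^2t^2$ directed paths and sample a partition of $B\setminus X$ with the following properties.*

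*(i) Every part has at most $|B|/s$ vertices.*

*(ii) Call a vertex unsafe if it is at distance one in $G-X$ from a vertex of another part. Each vertex is unsafe with probability at most $2(1+\ln n)/r$.*

*Proof.* Start with $X=\emptyset$. While $G-X$ has a ball $W$ of radius $r$ with $|W|>|B|/s$, apply Lemma 8 to $G-X$ and $W$ with $\rho=2r$, and add the result to $X$.

To bound the number of steps, count the ordered pairs of vertices at distance at most $2r$ in $G-X$, including pairs $(v,v)$. Before a step, all pairs in $W\times W$ are counted. Afterwards, at most half of them are. So each step removes more than $|B|^2/(2s^2)$ pairs. There are at most $2s^2$ steps, and each adds at most $6rt^2$ paths.

Now we partition as in [5, 8]. Choose $\lambda\in\{1,\dots,r\}$ and an ordering of $B\setminus X$, uniformly and independently. Assign every vertex to the first vertex within distance $\lambda$ of it. Each part lies in a ball of radius $r$, which proves (i).

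For (ii), fix $v$, and list the vertices as $v_1,v_2,\dots$ by nondecreasing distance from $v$. Let $v_k$ be the first vertex of the random ordering within distance $\lambda+1$ of $v$. If its distance is at most $\lambda-1$, then all vertices within distance one of $v$ are assigned to $v_k$, and $v$ is safe.

So if $v$ is unsafe, some $v_k$ has distance $\lambda$ or $\lambda+1$ from $v$ and precedes $v_1,\dots,v_{k-1}$. For a fixed $k$, this has probability at most $\frac2r\cdot\frac1k$. Summing over $k$ proves (ii). ∎

*Proof of Theorem 7.* Put $s=\lfloor n^{1/d}\rfloor+1$ and $r=\lceil4d(1+\ln n)\rceil$. We build a decomposition recursively, starting with $B=\mathcal N$ and using fresh randomness for each block.

Every block $B$ is a difference of two ideals of $P$. Its cover graph $G$ is therefore an induced subgraph of the cover graph of $P$. Apply Lemma 9 to $G$. For every $T\in\mathcal D(X)$, with closures taken in $B$, define

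$$F=B\setminus\big({\downarrow}T\cup{\uparrow}(X\setminus T)\big),$$

$$Z=\{v\in F: v\prec w\text{ for some }w\in F\text{ in a different part}\}.$$

The set $F$ contains the elements that remain undecided once the intersection with $X$ is fixed to $T$. The option for $T$ is $({\downarrow}T\cup Z;B_1,B_2,\dots)$, where the $B_k$ are the nonempty intersections of $F\setminus Z$ with the parts.

*The option is a box.* Both ${\downarrow}T$ and ${\downarrow}T\cup F=B\setminus{\uparrow}(X\setminus T)$ are ideals of $B$. If $u\prec v\prec w$ in $F$, and $v,w$ lie in different parts, then one of $v,w$ is not in the part of $u$. Hence $Z$ is down-closed in $F$, and ${\downarrow}T\cup Z$ is an ideal. Finally, a predecessor in $F$ of an element of $B_k$ lies in $Z$ or in $B_k$.

*Elements of $Z$ are unsafe.* The set $F$ is a difference of two ideals and is disjoint from $X$. So any two comparable elements of $F$ are joined by a directed path in $G-X$.

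*Running time.* Block sizes shrink by a factor of at least $s$ on each level, and $s^d>n$. So the depth is at most $d$. An ideal of $X$ is determined by a prefix of each of the directed paths, so the branching is at most $q=(n+1)^{12rs^2t^2}$. Building the decomposition and applying Theorem 4 takes time

$$(qn)^{O(d)}=\exp\big(O(t^2n^{2/d}d^2\log^2n)\big).$$

*Value.* For a block $B$ and $O\in\mathcal D(B)$, take the option for $T=O\cap X$. Then ${\downarrow}T\subseteq O\subseteq{\downarrow}T\cup F$. Define recursively

$$O^*={\downarrow}T\cup Z\cup\bigcup_k(O\cap B_k)^*.$$

By induction, $O\subseteq O^*\in\mathrm{Sol}(B)$.

Apply this to an optimal ideal $O$ of $P$. An element outside $O$ enters $O^*$ only if it is unsafe in one of the at most $d$ visited blocks that contain it. Each time, this has conditional probability at most $1/(2d)$. Lemma 1 gives $\mathbb Ef(O^*)\ge\mathrm{OPT}/2$. By Theorem 4, the expected value of the output is at least

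$$\frac9{10}\cdot\frac1{8d}\cdot\frac{\mathrm{OPT}}2\ge\frac{\mathrm{OPT}}{18d}.\qquad∎$$

### 4.2 Polynomial time for bounded treewidth

When every option has at most two blocks, one pass through the decomposition suffices. We evaluate a choice in the first block by its *worst* completion in the second block. With this rule, the guarantees of the two recursive calls telescope.

**Theorem 10.** *If the cover graph has treewidth at most $k$, where $k\ge1$, then SMDL has a deterministic $\frac1{4(1+\log_{3/2}n)}$-approximation with running time $n^{O(k)}$.*

Every block $B$ contains a set $X$ of at most $k+1$ elements such that $B\setminus X$ splits into two nonadjacent parts of size at most $2|B|/3$ [18]. We find $X$ by enumeration and form the options as above.

No vertex is unsafe, so $Z=\emptyset$ and $\mathrm{Sol}(B)=\mathcal D(B)$. The depth is at most $1+\log_{3/2}n$, and the branching is at most $2^{k+1}$. We pad every option to two blocks, using empty blocks of depth zero.

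> **Algorithm 2: Greedy**
>
> **Input:** A block $B$ and a submodular function $h$ on $\mathcal D(B)$.
>
> **Output:** An ideal of $B$.
>
> If $B=\emptyset$, return $\emptyset$. Otherwise do the following for every option $(L;B_1,B_2)$, writing $g(X_1,X_2)=h(L\cup X_1\cup X_2)$.
>
> 1. Put $h_1(X_1)=\min_{X_2\in\mathcal D(B_2)}g(X_1,X_2)$, and compute $C_1=\mathrm{Greedy}(B_1,h_1)$.
> 2. Put $h_2(X_2)=g(C_1,X_2)$, and compute $C_2=\mathrm{Greedy}(B_2,h_2)$.
> 3. Record the candidates $L\cup C_1\cup C_2$, $L\cup B_1$ and $L\cup B_2$.
>
> Return a recorded candidate that maximizes $h$.

*Proof of Theorem 10.* We call Greedy$(\mathcal N,f)$. By induction, every function in the recursion has the form

$$X\mapsto\min\{f(A\cup X\cup Y):Y\in\mathcal D(D)\}$$

for a box $(A;B,D)$ with possibly empty blocks. Such a function is submodular [22], and one submodular minimization evaluates it in polynomial time [19]. There are $n^{O(k)}$ calls, which gives the running time.

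Write $\operatorname{osc}h=\max h-\min h$. We claim that on a block of depth at most $\ell$, the output $C$ satisfies

$$\operatorname{osc}h\le4\ell\,\big(h(C)-\min h\big).\tag{9}$$

Since $\min f\ge0$, this implies the theorem.

The claim is trivial for $\ell=0$. For $\ell\ge1$, consider an option that contains a maximizer $L\cup O_1\cup O_2$ of $h$. Let $V$ be the best value among its three candidates, minus $\min g$. We have $\min h_1=\min g$ and $\min h_2=h_1(C_1)$. By induction,

$$\operatorname{osc}h_1+\operatorname{osc}h_2\le4(\ell-1)\big(g(C_1,C_2)-\min g\big)\le4(\ell-1)V.$$

By submodularity, the function

$$\kappa(X_1,X_2)=g(X_1,\emptyset)+g(\emptyset,X_2)-g(\emptyset,\emptyset)-g(X_1,X_2)$$

is nondecreasing in both arguments. Hence $0\le\kappa\le\kappa(B_1,B_2)\le2V$.

Up to an additive constant, $g(O_1,\cdot)-h_2$ equals $\kappa(C_1,\cdot)-\kappa(O_1,\cdot)$. So $\operatorname{osc}g(O_1,\cdot)\le\operatorname{osc}h_2+4V$, and

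$$\begin{aligned}\max h-\min g&=\big(g(O_1,O_2)-h_1(O_1)\big)+\big(h_1(O_1)-\min h_1\big)\\&\le\operatorname{osc}h_2+4V+\operatorname{osc}h_1\le4\ell V.\end{aligned}$$

Since $V\le h(C)-\min g$ and $\min g\ge\min h$, this proves (9). ∎

## 5 SMDL: Hardness

### 5.1 The guarantee is tight

We count the output of an algorithm as one of its queries.

**Theorem 11.** *For all integers $d\ge10$ and $n\ge8^d$, there is a poset on $n$ elements, with a cover graph of treewidth at most three, on which no randomized algorithm making at most*

$$Q=\frac1{2nd}\exp\Big(\frac{n^{1/d}}{64d^2}\Big)$$

*queries achieves a ratio greater than $9/d$.*

The objective is a sum of rewards over the $d$ levels of a tree. A hidden ideal collects a constant on every level. An algorithm that does not know this ideal can still collect a constant on one level, but only by giving up rewards further down. A potential function will show that its total stays bounded.

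**The poset.** Let $m=\lfloor n^{1/d}/4\rfloor$, so that $m\ge n^{1/d}/8$. Take a complete rooted tree of height $d$ in which every inner node has $2m$ children, grouped into $m$ pairs of *twins*. Each node $v$ has two elements $a_v$ and $b_v$. The order is generated by the following relations:

- $a_v\prec a_w$ and $b_w\prec b_v$, whenever $w$ is a child of $v$;
- $b_w\prec a_{w'}$ and $b_{w'}\prec a_w$, whenever $w$ and $w'$ are twins.

These relations are acyclic: list the $b$'s from the leaves to the root, and then the $a$'s from the root to the leaves. There are at most $4(2m)^d\le n$ elements. We add isolated elements, which the objective ignores, to reach $n$.

To bound the treewidth, add an edge $a_vb_v$ for every node $v$. A node $v$ and a pair $w,w'$ of its children then span a $K_{3,3}$ with sides $\{a_v,b_w,b_{w'}\}$ and $\{b_v,a_w,a_{w'}\}$. The whole graph arises by gluing these copies along edges in a tree pattern. Since $K_{3,3}$ has treewidth three, the cover graph has treewidth at most three.

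**The objective.** Put $\varepsilon=1/(2d)$. For $x,y\in[0,1]$, define

$$\varphi(x,y)=x+y-\tfrac14(x+y)^2+\tfrac14\max\{|x-y|-\varepsilon,\,0\}^2.$$

When $|x-y|\le\varepsilon$, this depends only on $x+y$.

A *marking* $\sigma$ marks one node in each pair of twins. Given $\sigma$, we define set functions $\alpha_v$, $\beta_v$ and $f_v$ on $2^{\mathcal N}$. For a leaf $v$, let

$$\alpha_v(I)=\mathbf 1_{a_v\in I},\qquad\beta_v(I)=\mathbf 1_{b_v\notin I},\qquad f_v(I)=0.$$

For an inner node $v$, with sums taken over its children, let

$$\alpha_v=\varphi\Big(\frac1m\sum_{w\text{ marked}}\alpha_w,\ \frac1m\sum_{w\text{ unmarked}}\alpha_w\Big).$$

Define $\beta_v$ from the $\beta_w$ by the same formula, and put

$$f_v=\alpha_v\beta_v+\frac1m\sum_wf_w.$$

The objective $f^\sigma$ is the function $f_v$ of the root.

**Lemma 12.** *The function $f^\sigma$ is nonnegative and submodular, even on $2^{\mathcal N}$. Some ideal has value at least $d/2$.*

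*Proof.* Let $\theta(z)=\operatorname{sign}(z)\max\{|z|-\varepsilon,0\}$. Then

$$\partial_x\varphi=1-\tfrac12(x+y)+\tfrac12\theta(x-y).$$

Since $\theta$ is nondecreasing and 1-Lipschitz, this derivative is nonincreasing in both variables. It vanishes at $(1,1)$, so it is nonnegative. The same holds for $\partial_y\varphi$. Also $\varphi(0,0)=0$ and $\varphi(1,1)=1$.

It follows that $\varphi$, applied to two nondecreasing submodular functions with values in $[0,1]$, gives another such function. Indeed, at a larger set the two arguments are larger and their increments are smaller. Neither change can increase the increment of $\varphi$.

So every $\alpha_v$ is nondecreasing and submodular. Passing to complements shows that every $\beta_v$ is nonincreasing and submodular. Both take values in $[0,1]$.

Now consider $\alpha_v\beta_v$. The first factor depends only on the $a$'s and the second only on the $b$'s. The marginal value of an $a$-element is a product of two nonnegative nonincreasing functions. The marginal value of a $b$-element is minus a product of two nonnegative nondecreasing functions. Both are nonincreasing. Hence $\alpha_v\beta_v$ is submodular, and so is $f^\sigma$.

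For the second claim, call a node *selected* if it is the root or a marked child of a selected node. Put

$$O=\{a_v:v\text{ selected}\}\cup\{b_v:v\text{ not selected}\}.$$

The parent of a selected node is selected, and its twin is not. So $O$ is an ideal.

At an unselected node, $\alpha_v(O)=\beta_v(O)=0$. We have $\varphi(x,0)\ge(1-\varepsilon/2)x$. By induction on the height, every selected node therefore satisfies

$$\alpha_v(O)=\beta_v(O)\ge(1-\varepsilon/2)^d\ge\tfrac34.$$

Every selected inner node has $m$ selected children, so $f^\sigma(O)\ge\frac9{16}d$. ∎

Next we define a function that does not depend on the marking. Let $\bar\alpha_v$, $\bar\beta_v$ and $\bar f_v$ be given by the same recursion, with $\varphi(x,y)$ replaced by $x+y-\frac14(x+y)^2$. The values of $\bar\alpha_v$ and $\bar\beta_v$ again lie in $[0,1]$. Let $\bar f$ be the function $\bar f_v$ of the root.

**Lemma 13.** *Every ideal $I$ satisfies $\bar f(I)\le4$.*

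*Proof.* We evaluate all functions at $I$ and put

$$\Phi_v=\bar f_v+2\bar\alpha_v+2\bar\beta_v.$$

We show $\Phi_v\le4$ by induction on the height. This is clear for leaves.

For an inner node $v$, let $y=\frac1m\sum_w\bar\alpha_w$ and $z=\frac1m\sum_w\bar\beta_w$, with sums over all its children. Then $\bar\alpha_v=y-y^2/4$ and $\bar\beta_v=z-z^2/4$. Hence

$$\bar\alpha_v\bar\beta_v\le yz\le\tfrac12(y^2+z^2)=2(y-\bar\alpha_v)+2(z-\bar\beta_v).$$

This gives $\Phi_v\le\frac1m\sum_w\Phi_w$. So it suffices to prove $\Phi_w+\Phi_{w'}\le4$ for twins $w,w'$.

If $a_w\notin I$, then $I$ contains no $a$-element of the subtree of $w$. In that case $\bar\alpha_w=\bar f_w=0$. If $b_w\in I$, then $I$ contains every $b$-element of that subtree, and $\bar\beta_w=\bar f_w=0$. Thus $\Phi_w\le2$ if one of these two conditions holds, and $\Phi_w=0$ if both hold.

If each twin satisfies one of the conditions, we are done. Otherwise, say, $a_w\in I$ and $b_w\notin I$. The relations between twins force $b_{w'}\in I$ and $a_{w'}\notin I$. So $\Phi_{w'}=0$, while $\Phi_w\le4$ by induction. ∎

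**Lemma 14.** *For a fixed set $I$ and a uniformly random marking $\sigma$,*

$$\Pr[f^\sigma(I)\ne\bar f(I)]\le2n\exp\Big(-\frac m{8d^2}\Big).$$

*Proof.* The numbers $\bar\alpha_w(I)$ do not depend on $\sigma$. For each inner node, consider the difference

$$\frac1m\sum_{w\text{ marked}}\bar\alpha_w(I)-\frac1m\sum_{w\text{ unmarked}}\bar\alpha_w(I)$$

over its children. It is an average of $m$ independent variables in $[-1,1]$ with mean zero. By Hoeffding's inequality, its absolute value exceeds $\varepsilon$ with probability at most $2e^{-m\varepsilon^2/2}$. The same holds for $\bar\beta$.

There are at most $n$ such differences. If none exceeds $\varepsilon$ in absolute value, induction on the height gives $\alpha_v(I)=\bar\alpha_v(I)$ and $\beta_v(I)=\bar\beta_v(I)$ for all $v$. Then $f^\sigma(I)=\bar f(I)$. ∎

*Proof of Theorem 11.* Fix the random bits of the algorithm, and answer its queries according to $\bar f$. This produces at most $Q$ queries, which do not depend on $\sigma$.

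By Lemma 14, $f^\sigma$ agrees with $\bar f$ on all of them with probability at least $1-1/d$. In that case, the algorithm behaves identically on $f^\sigma$. By Lemmas 12 and 13, its output then has value at most $4\le\frac8d\mathrm{OPT}$.

Averaged over $\sigma$ and the random bits, the ratio is at most $8/d+1/d$. So the expected ratio is at most $9/d$ for some fixed $\sigma$. ∎

Graphs of treewidth at most three have no $K_5$ minor. We can therefore combine Theorems 7 and 11.

**Corollary 15.** *Fix $t\ge5$, and consider SMDL on posets whose cover graph has no $K_t$ minor.*

*(a) The ratio $\Omega(\log\log n/\log n)$ is achievable in quasi-polynomial time. Every algorithm with quasi-polynomially many queries has ratio $O(\log\log n/\log n)$.*

*(b) There is a constant $c>0$ such that, for large $n$ and $18\le\alpha\le c\log n/\log\log n$, both the time and the number of queries needed for a $1/\alpha$-approximation are $\exp(n^{\Theta(1/\alpha)})$.*

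*Proof.* (a) Theorem 7 with $d=\lceil\log n/\log\log n\rceil$ has running time $\exp(O(t^2\log^6n))$.

Conversely, suppose an algorithm makes at most $\exp(\log^kn)$ queries, where $k\ge1$. Apply Theorem 11 with $d=\lfloor\log n/((k+3)\log\log n)\rfloor$. Then $n^{1/d}/d^2\ge\log^{k+1}n$, so $Q\ge\exp(\log^kn)$ for large $n$.

(b) Use Theorem 7 with $d=\lfloor\alpha/18\rfloor$ and Theorem 11 with $d=\lceil10\alpha\rceil$. For small $c$, we have $n^{1/d}\ge\log^6n$ in both cases, which absorbs the logarithmic factors. ∎

### 5.2 Arbitrary posets

Finally, we show that some restriction on the poset is necessary. The reduction is elementary and may be folklore.

**Proposition 16.** *For every $\varepsilon>0$, it is NP-hard to achieve the ratio $1/n^{1-\varepsilon}$ for SMDL. For cover graphs of maximum degree three, it is NP-hard to achieve $1/n^{1/2-\varepsilon}$.*

*Proof.* Given a graph $(V,E)$, take elements $a_i,b_i$ for all $i\in V$. Put $b_j\prec a_i$ whenever $i$ and $j$ are adjacent, and let

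$$f(I)=|\{i\in V:a_i\in I,\ b_i\notin I\}|.$$

This is a directed cut function, so it is nonnegative and submodular.

For any ideal, the vertices counted by $f$ form an independent set. Conversely, if $S$ is independent, the ideal ${\downarrow}\{a_i:i\in S\}$ has value $|S|$. Maximum independent set is NP-hard to approximate within $|V|^{1-\varepsilon}$ for every $\varepsilon>0$ [24]. This proves the first claim.

For the second claim, attach a chain below each $a_i$, with one element $a_{ij}$ for every neighbor $j$ of $i$. Likewise, attach a chain of elements $b_{ji}$ above each $b_j$. Replace each relation $b_j\prec a_i$ by $b_{ji}\prec a_{ij}$. The order on the original elements is unchanged, the cover graph has maximum degree three, and $n=O(|V|^2)$. ∎
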